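# The Effective Sample Size of Data under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A corpus collected while its source was changing is worth less than a sample of the same size drawn today. We determine how much less. The effective sample size of a corpus is the largest number of independent draws from the present distribution that can be simulated from it, so that it can replace those draws in every statistical task. Consider a corpus of order $n$ tokens over $V$ words whose rates have $\beta$ bounded relative derivatives, and let $D=\min\{V/\log n,\,n\}$. We prove that the effective sample size has order $\min\{n^{2\beta/(2\beta+1)},\,n/D^{1/3}\}$ when only the past is observed, and $\min\{n^{2\beta/(2\beta+1)},\,n/D^{1/5}\}$ when the future is observed as well. For large vocabularies and $\beta\ge2$ these orders are $n^{2/3}$ and $n^{4/5}$, however smooth the drift may be. When $V/(n\log n)\to\infty$ we also find the exact limiting error and show that a sliding window attains it.

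## 1 Introduction

News archives, query logs and other time stamped collections are produced by a distribution $p_t$ that changes during collection. Most statistical methods are designed for independent draws from a single distribution. Anyone who wants to apply such a method to the present distribution $p_0$ must ask how many draws from $p_0$ the corpus can replace, and how to extract them.

Zhao, Lebanon and Zhao (2009) studied one instance of this question. They estimated word probabilities by local likelihood, which weights the data by a non-negative kernel in time. Their expansions give a mean squared error of order $n^{-2/3}$ online, where only the past is available, and $n^{-4/5}$ offline, where the future is available too. They read this gap as the value of seeing the future, preferred tapered kernels to sliding windows, and left open how to treat frequent and rare words differently. These conclusions concern one estimator and one loss. For that loss the gap can be removed by local polynomial fitting, whose weights may be negative (Fan and Gijbels, 1996).

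We answer the question for all methods and all bounded losses at once. Say that a corpus is worth $m$ fresh tokens if some procedure turns it into a list whose law is close in total variation to that of $m$ independent draws from $p_0$. Any classifier, test or language model can be trained on this list and keeps its usual guarantee, up to that total variation error. Theorem 1 determines the largest such $m$ up to constant factors, for every vocabulary size and every integer order of smoothness. For twice differentiable drift the answer is as follows.

| Vocabulary size | Online | Offline |
|---|---|---|
| $V\le n^{3/5}\log n$ | $n^{4/5}$ | $n^{4/5}$ |
| $n^{3/5}\log n\le V\le n\log n$ | $n\,(\log n/V)^{1/3}$ | $n^{4/5}$ |
| $V\ge n\log n$ | $n^{2/3}$ | $n^{4/5}$ |

The gap is thus absent for small vocabularies, while for large ones no procedure can remove it. The cause is rare words. A negative weight cancels one occurrence of a word against another. Since a list cannot contain a word a negative number of times, such cancellation requires the word to be seen repeatedly. When too few words are, the best possible procedure is a plain sliding window, even in the leading constant (Theorem 2).

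Section 2 defines the model and the effective sample size. Section 3 constructs a procedure that filters the corpus with separate rules for frequent and rare words. Section 4 proves lower bounds for all procedures, including those that repeat words or output words never seen. Section 5 combines these into the two main theorems.

## 2 Concept Drift and its Effective Sample Size

The vocabulary has $V$ words, $2\le V\le\infty$. A word may stand for any discrete observation, such as a query or a labeled document. A token is a pair $(t,w)$ of a time stamp and a word. The present is $t=0$, and an index $\kappa$ identifies the scenario.

**Online scenario ($\kappa=1$):** time stamps lie in $I=[-1,0]$.

**Offline scenario ($\kappa=2$):** time stamps lie in $I=[-1,1]$.

The window $I_b=\{t\in I:|t|\le b\}$ has length $\kappa b$. Tokens arrive at rate $ng(t)$, with $g$ unknown, and a token arriving at time $t$ carries a word drawn from $p_t$. Formally, the occurrence times of the words are independent Poisson processes with intensities $nq_t(w)$, where $q_t(w)=g(t)p_t(w)$.

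**Definition 1.** *Fix an integer $\beta\ge1$ and constants $B>0$ and $c_0\in(0,1)$. A drift $q$ is admissible if $1\le g(0)\le2$ and $q_t(w)=q_0(w)r_w(t)$, where for every word*

$$r_w(0)=1,\qquad r_w\ge c_0,\qquad |r_w^{(j)}|\le B\quad(j=1,\dots,\beta)\qquad\text{on } I. \tag{1}$$

No assumption is made on $p_0$. Condition (1) holds, for suitable constants, whenever the functions $\log q_t(w)$ have $\beta$ uniformly bounded derivatives.

**Definition 2.** *Let*

$$\delta(n,m,V)=\inf_{\mathcal T}\ \sup_{q\ \mathrm{admissible}}\ \mathrm{TV}\big(\text{law of }\mathcal T(\text{corpus}),\ p_0^{\otimes m}\big),$$

*where $\mathcal T$ ranges over all randomized maps from corpora to lists of $m$ words. For a fixed tolerance $\delta_0\in(0,1)$, the effective sample size $m^*(n,V)$ is the largest $m$ with $\delta(n,m,V)\le\delta_0$.*

The quantity $\delta$ is the deficiency of Le Cam (1964). By his randomization criterion, it is the smallest increase in risk at which every rule based on $m$ fresh tokens can be replaced by a rule based on the corpus, over all losses with values in $[0,1]$. It is non-decreasing in $m$.

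We write $L=\log n$, and $\Phi$ denotes the standard normal distribution function. Constants $c,C$, and the threshold beyond which $n$ is called large, depend only on $\beta,B,c_0$, and on $\delta_0$ where it appears.

## 3 Word-Specific Thinning

We aim to keep $Z_w$ tokens of each word $w$, with the $Z_w$ approximately independent $\mathrm{Poi}(\mu_w)$ variables, where $\mu_w=2mq_0(w)$. If this held exactly, shuffling the kept tokens would give independent draws from $p_0$. Their number would be Poisson with mean at least $2m$, and hence below $m$ with probability at most $(2/e)^m$.

Assign each token independently and uniformly to a *pilot*, a *main* or an *auxiliary* part. The three parts are independent. In each of them, word $w$ has intensity $\lambda_wr_w(t)$ with $\lambda_w=nq_0(w)/3$. Put

$$s=6m/n,\qquad h=C_1s,$$

so that $\mu_w=s\lambda_w$. The constant $C_1\ge2$ is fixed in Lemma 1. The next two subsections concern a single word, and we drop the subscript $w$.

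### 3.1 Thinning Frequent Words

For a frequent word we realize a kernel with negative weights by random selection. We use the following Bernoulli factory of Nacu and Peres (2005, Theorem 1). For each $\varepsilon_0>0$ there is an algorithm that turns independent tosses of a coin with unknown heads probability $\pi\le1/2-\varepsilon_0$ into one toss with heads probability exactly $2\pi$. The number $X$ of tosses it uses has exponential tails uniformly in $\pi$. Thus $\mathbb Ee^{\vartheta X}\le C_2$ for positive constants $\vartheta,C_2$ depending only on $\varepsilon_0$.

Let $K$ be a polynomial with $\int_IK(u)u^j\,du=1_{\{j=0\}}$ for $0\le j<\beta$, and let $K_\infty=\max_I|K|$. For a bandwidth $b$ put

$$R=\int_{I_b}r,\qquad \varrho=\int_IK(u)\,r(bu)\,du .$$

Taylor's theorem gives $|\varrho-1|\le Cb^\beta$, so $\varrho\ge1/2$ for $b$ below a constant $b_0$.

An auxiliary token at time $t\in I_b$ supplies a coin that shows heads with probability $\frac12(1-K(t/b)/K_\infty)$. Given their number, these tokens, taken in random order, have independent time stamps with density $r/R$. Their coins are therefore independent, with a heads probability $\pi$ satisfying

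$$1-2\pi=\frac{b\varrho}{RK_\infty}\ \ge\ \frac1{4(1+B)K_\infty}=:2\varepsilon_0 . \tag{2}$$

The *frequent rule* with bandwidth $b\in[h,b_0]$ marks each main token in $I_b$ as a candidate with probability $sK_\infty/b$. For each candidate it runs the factory on unused coins, and keeps the candidate if the result is tails. If the coins run out, it discards the remaining candidates.

**Lemma 1.** *If $C_1$ is a large enough constant, the law of the number of tokens kept by the frequent rule is within total variation distance $2e^{-c\lambda b}$ of $\mathrm{Poi}(\mu\varrho)$.*

*Proof.* Take $C_1\ge\max\{2,K_\infty,4K_\infty C_2/\vartheta\}$. The marking probability is then at most $K_\infty/C_1\le1$.

Extend the coins to an infinite independent sequence, independent of the numbers of candidates and of auxiliary tokens. With this unlimited supply, the candidates are kept independently with probability $1-2\pi$. By (2), the number kept is Poisson with mean

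$$\lambda R\cdot\frac{sK_\infty}{b}\cdot\frac{b\varrho}{RK_\infty}=\mu\varrho .$$

The actual rule gives the same result unless the demand for coins exceeds the supply. The supply is $\mathrm{Poi}(\lambda R)$, and is below $\lambda R/2$ with probability at most $e^{-\lambda R/8}$. The demand is a compound Poisson sum of copies of $X$, so

$$\mathbb P(\text{demand}>\lambda R/2)\le\exp\big(\lambda RK_\infty C_2/C_1-\vartheta\lambda R/2\big)\le e^{-\vartheta\lambda R/4}.$$

Since $R\ge c_0b$, the lemma follows. $\square$

### 3.2 Thinning Rare Words

A rare word does not supply enough coins. We start instead from a sliding window and correct its leading bias. Assume $\beta>\kappa$, and let $a=r^{(\kappa)}(0)/\kappa!$. The average of $r$ over $I_h$ is

$$\rho=1+\nu_\kappa a\,h^\kappa+O(h^{\kappa+1}),\qquad \nu_1=-\tfrac12,\quad \nu_2=\tfrac13, \tag{3}$$

where the linear term cancels offline by symmetry. We need an estimate of $a$ with small bias. Its variance may be large, because it will be multiplied by $h^\kappa$.

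**Lemma 2.** *Let $\beta>\kappa$. For every $x>0$ and integer $J\ge0$ there is a randomized statistic $\hat a$ of the word's auxiliary tokens such that*

$$|\hat a|\le C\,2^{\kappa J}e^{x/2},\qquad |\mathbb E\hat a-a|\le C\big(2^{-J}+\min\{1,(x\lambda)^{-1/2}\}\big).$$

*Proof.* Let $U_j=\{t\in I:2^{-j-1}<|t|\le2^{-j}\}$. Choose a polynomial $G$ such that the average of $G(u)u^i$ over $U_0$ is $1_{\{i=\kappa\}}$ for $0\le i\le\kappa$. If $t$ has density proportional to $r$ on $U_j$, then (1) and Taylor's theorem give

$$a_j:=\mathbb E\big[2^{\kappa j}G(2^jt)\big]=\frac{2^{\kappa j}\int_{U_0}G(u)\,r(2^{-j}u)\,du}{\int_{U_0}r(2^{-j}u)\,du}=a+O(2^{-j}). \tag{4}$$

For integers $N\ge0$ define

$$\psi(N)=\sum_{i=0}^N\binom Ni\frac{(-x)^i}{(i+1)!}.$$

This is the Laguerre polynomial $\mathcal L_N^{(1)}(x)$ divided by its value $N+1$ at zero. Hence $\psi(0)=1$ and $|\psi(N)|\le e^{x/2}$ (Olver et al., 2010, Equation 18.14.8). If $N\sim\mathrm{Poi}(\Lambda)$, then $\mathbb E\binom Ni=\Lambda^i/i!$, and so

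$$\mathbb E\psi(N)=\frac{\mathcal J_1(2\sqrt{x\Lambda})}{\sqrt{x\Lambda}},\qquad |\mathbb E\psi(N)|\le\min\{1,(x\Lambda)^{-1/2}\}. \tag{5}$$

Here $\mathcal J_1$ is the Bessel function, which satisfies $|\mathcal J_1(z)|\le\min\{1,z/2\}$ for $z\ge0$.

Let $N_j$ count the auxiliary tokens in $U_j\cup\dots\cup U_J$, with $N_{J+1}=0$. Let $t_j$ be the time stamp of a uniformly chosen auxiliary token in $U_j$, and set

$$\hat a=\sum_{j=0}^J2^{\kappa j}G(2^jt_j)\,\big(\psi(N_{j+1})-\psi(N_j)\big).$$

If $U_j$ contains no token, then $N_j=N_{j+1}$ and the term is zero. The bound on $|\hat a|$ is immediate.

Write $\bar\psi_j=\mathbb E\psi(N_j)$, so that $\bar\psi_{J+1}=1$. Given all the counts, $t_j$ has density proportional to $r$ on $U_j$. Therefore

$$\mathbb E\hat a=\sum_{j=0}^Ja_j(\bar\psi_{j+1}-\bar\psi_j)=a(1-\bar\psi_0)+\sum_{j=0}^J(a_j-a)(\bar\psi_{j+1}-\bar\psi_j).$$

For $j\le J$ the mean of $N_j$ is at least $c\lambda2^{-j}$. By (4) and (5),

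$$|\mathbb E\hat a-a|\le C\sum_{j=0}^{J+1}2^{-j}|\bar\psi_j|\le C2^{-J}+C\sum_{j=0}^J\min\{2^{-j},\,2^{-j/2}(x\lambda)^{-1/2}\},$$

and summing the geometric series completes the proof. $\square$

The *rare rule* computes $\xi=-\nu_\kappa h^\kappa\hat a$ and keeps each main token in $I_h$ with probability $s(1+\xi)/(\kappa h)$. This is a valid probability when $|\xi|\le1$. Given $\xi$, the number kept is $\mathrm{Poi}(\mu\rho(1+\xi))$.

### 3.3 Error Analysis of the Combined Procedure

For $\beta>\kappa$ the full procedure is the following.

1. Split the corpus into its three parts, and let $Y_w$ be the pilot count of word $w$.
2. Set $\theta=(4\kappa+1)/(4\kappa+3)$ and $\Theta=h^{-\theta}$.
3. If $Y_w\ge\Theta$, apply the frequent rule to $w$ with $b=\max\{h,L^2/Y_w\}$.
4. If $Y_w<\Theta$, apply the rare rule with $x=\frac1{30}\log(1/h)$ and $J=\lceil\log_2\sqrt{L\Theta}\,\rceil$.
5. Shuffle the kept tokens and output the first $m$ words. If there are fewer than $m$, output an arbitrary list.

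For $\beta\le\kappa$ we apply the rare rule with $\xi=0$ to every word.

The procedure does not need to know $V$. Its error depends on the vocabulary only through

$$D(q)=\sum_w\min\{np_0(w),\,1/L\}\ \le\ \min\{V/L,\,n\}.$$

**Proposition 1.** *Let $n$ be large and $4\log n\le m\le n^{2\beta/(2\beta+1)}$. For every admissible drift, the total variation distance between the law of the output and $p_0^{\otimes m}$ is at most*

$$C\left(\frac{m^{2\beta+1}}{n^{2\beta}}+D(q)\Big(\frac mn\Big)^{2\kappa+1}\right)^{1/2}+\frac2n .$$

*Proof.* In this range $\log(1/h)$ has order $L$, so any fixed positive power of $h$ absorbs any fixed power of $L$. We use $\sum_w\lambda_w\le n$ and the inequality

$$\mathrm{KL}\big(\mathrm{Poi}(\mu y)\,\|\,\mathrm{Poi}(\mu)\big)\le\mu(y-1)^2. \tag{6}$$

Suppose first that $\beta>\kappa$. The exponent $\theta$ was chosen so that

$$(2\kappa+1)\theta-2\kappa=(2\kappa+1)-(2\kappa+2)\theta=\frac1{4\kappa+3}\ge\frac1{11}. \tag{7}$$

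*The pilot.* The count $Y_w$ is Poisson with a mean $\Lambda_w$ of order $\lambda_w$. At most $Cn$ words have $\Lambda_w\ge\Theta/8$, and each of them has $Y_w\in[\Lambda_w/2,2\Lambda_w]$ except with probability $2e^{-c\Theta}$. For any other word,

$$\mathbb P(Y_w\ge\Theta)\le\Lambda_w^{\lceil\Theta\rceil}/\lceil\Theta\rceil!\le C\Lambda_we^{-c\Theta}.$$

So outside an event of probability $Cne^{-c\Theta}$, every word treated as frequent has $Y_w$ of order $\lambda_w$, and every word treated as rare has $\lambda_w\le C\Theta$. Condition on such a pilot. The $Z_w$ are then independent.

*Frequent words.* Here $b\le b_0$ and $\lambda b\ge cL^2$. By Lemma 1, replacing the laws of all these $Z_w$ by $\mathrm{Poi}(\mu_w\varrho_w)$ costs at most $Cne^{-cL^2}$ in total variation. By (6), each word then contributes a divergence of at most

$$C\mu b^{2\beta}\le C\lambda h^{2\beta+1}+ChL^{4\beta}\lambda^{-(2\beta-1)}.$$

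We have $\lambda\ge c\Theta$ and $2\beta-1\ge2\kappa+1$. By (7), the last term is at most $CL^{4\beta}h^{2\kappa+1+1/11}\le h^{2\kappa+1}/L$.

*Rare words.* Write $1+\eta=\rho(1+\xi)$. By (3) and Lemma 2, both $|\xi|$ and $|\eta|$ are at most

$$\bar\eta=CL^{\kappa/2}h^{\kappa(1-\theta/2)-1/60}.$$

For large $n$ we have $\bar\eta\le1$, so the rule is valid, and also $\mu\le Ch^{1-\theta}\le1$. Let $\eta'$ be an independent copy of $\eta$. The $\chi^2$ divergence of the mixed Poisson law of $Z$ from $\mathrm{Poi}(\mu)$ is $\mathbb Ee^{\mu\eta\eta'}-1$. Since $\mathrm{KL}\le\chi^2$ and $e^y\le1+y+y^2$ for $|y|\le1$, the word contributes at most

$$\mu(\mathbb E\eta)^2+\mu^2\bar\eta^4. \tag{8}$$

For the first term, (3) gives $\mathbb E\eta=\nu_\kappa h^\kappa(a-\mathbb E\hat a)+O(h^{\kappa+1})$. Moreover $x$ has order $L$, and $h\le2^{-J}\le C\min\{1,(L\lambda)^{-1/2}\}$. Lemma 2 therefore yields

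$$\mu(\mathbb E\eta)^2\le Ch\lambda\cdot h^{2\kappa}\min\{1,(L\lambda)^{-1}\}=Ch^{2\kappa+1}\min\{\lambda,1/L\}.$$

For the second term, $\lambda^2\le CL\Theta^2\min\{\lambda,1/L\}$, so

$$\mu^2\bar\eta^4\le CL^{2\kappa+1}h^{4\kappa+2-(2\kappa+2)\theta-1/15}\min\{\lambda,1/L\}.$$

By (7) the exponent of $h$ is at least $2\kappa+1+\frac1{11}-\frac1{15}$. Hence (8) is at most $Ch^{2\kappa+1}\min\{\lambda,1/L\}$.

*Summation.* The divergences add up to at most

$$C\big(nh^{2\beta+1}+D(q)h^{2\kappa+1}\big).$$

The same bound holds when $\beta\le\kappa$, by (6), because then $\xi=0$ and $\rho=1+O(h^\beta)$. Pinsker's inequality converts it into the first term of the claim. The exceptional probabilities above, together with $(2/e)^m$, total at most $2/n$. $\square$

The bound adapts to the actual word frequencies. For example, under a Zipf law $p_0(w)\propto w^{-z}$ with $z>1$, the quantity $D(q)$ has order $(nL)^{1/z}/L$ although the vocabulary is infinite.

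## 4 Lower Bounds for Arbitrary Procedures

Each of the two terms in Proposition 1 reflects an obstruction that no procedure can avoid.

### 4.1 The Limit Set by Smoothness

The first obstruction is the classical one of pointwise estimation (Stone, 1980).

**Proposition 2.** *For large $n$ and every $V\ge2$ we have $m^*(n,V)\le Cn^{2\beta/(2\beta+1)}$.*

*Proof.* Let $b=n^{-1/(2\beta+1)}$, and let $\Psi$ be a smooth function supported on $[-1,1]$ with $\Psi(0)=1$. Give two words the rates $q_t=\frac12(1\pm yb^\beta\Psi(t/b))$, where $0\le y\le c$. For small $c$ these drifts are admissible, and the laws $P_y$ of the corpus satisfy

$$1+\chi^2(P_y\|P_0)\le\exp\Big(c^2\!\int\Psi^2\Big)\le2 .$$

Take $y_i=ci/k$ for $i=1,\dots,k$. Let $E_i$ be the set of lists in which the frequency of the first word differs from $\frac12(1+y_ib^\beta)$ by less than $cb^\beta/(4k)$. These sets are disjoint. Thus, for any procedure, some $E_i$ receives probability at most $1/k$ under $P_0$. By the Cauchy–Schwarz inequality it receives at most $\sqrt{2/k}$ under $P_{y_i}$.

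A fresh sample for the drift $y_i$ misses $E_i$ with probability at most $4k^2/(c^2mb^{2\beta})$, by Chebyshev's inequality. Hence

$$\delta(n,m,V)\ge1-\sqrt{2/k}-\frac{4k^2n^{2\beta/(2\beta+1)}}{c^2m}.$$

Choose $k$ large and then $C$ large. $\square$

### 4.2 The Limit Set by Rare Words

The second obstruction is present even when the drift is known to be linear (online) or quadratic (offline). We give each word a hidden score whose mean is positive in a fresh sample. The scores are arranged so that the corpus points to a positive score essentially only for words seen once, very close to the present. There are too few such words to fill the list.

The construction uses a signed measure whose moments agree with those of a point mass at zero.

**Lemma 3.** *Let $d\ge2$ be an integer, $A>0$, $0<\omega\le1$ and $\ell=A(\omega/d)^2$. There are points $z_0,\dots,z_d\in[\ell,A]$ and real weights $\sigma_i$ such that*

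$$\sum_i\sigma_iz_i^j=1_{\{j=0\}}\quad(0\le j\le d),\qquad 1\le\Gamma:=\sum_i|\sigma_i|\le\cosh(2.2\,\omega)\le5 .$$

*Proof.* Let $P(z)=T_d\big((A+\ell-2z)/(A-\ell)\big)$, where $T_d$ is the Chebyshev polynomial. Let $z_0<\dots<z_d$ be its extremal points in $[\ell,A]$, so that $P(z_i)=(-1)^i$. Put $\sigma_i=\prod_{j\ne i}z_j/(z_j-z_i)$. These are the Lagrange interpolation weights for the value at zero, which gives the moment identities and $\Gamma\ge1$. Since $\sigma_i$ has sign $(-1)^i$,

$$\Gamma=\sum_i\sigma_iP(z_i)=P(0)=\cosh\big(2d\operatorname{artanh}(\omega/d)\big).$$

Finally, $\operatorname{artanh}y\le1.1y$ for $0\le y\le1/2$. $\square$

**Lemma 4.** *Let $v\to\infty$. Let $X$ be a sum of independent centered variables whose variances total at most $(1+o(1))v$ and whose absolute third moments total $O(v)$. For fixed $y>0$,*

$$\mathbb P\big(X\ge(y+o(1))\sqrt v\big)\le1-\Phi(y)+o(1).$$

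*Proof.* Pass to a subsequence along which $\mathrm{Var}(X)/v$ converges. If the limit is zero, use Chebyshev's inequality. Otherwise Lyapunov's theorem shows that $X/\sqrt v$ converges to a centered normal law of variance at most one. $\square$

From now on we apply Lemma 3 with

$$d=\lceil10\log n\rceil,\qquad A=d/100,$$

and we set $\alpha=\ell/10=\omega^2/(1000d)$ and $B_0=\min\{B,1-c_0\}$.

**Proposition 3.** *Let $n\to\infty$, with $m,V,\omega$ and an integer $k\le V-1$ depending on $n$. Put $W=k\alpha$ and $u=m/n$. Suppose that $\Gamma W\le n$, that $u$ is at most a fixed negative power of $n$, and that*

$$\frac{B_0\,u^{\kappa+1/2}}{(\kappa+1)!\,\kappa^\kappa}\sqrt{\frac W\Gamma}\ \longrightarrow\ \tau\in(0,\infty). \tag{9}$$

*Then $\liminf\delta(n,m,V)\ge2\Phi(\tau/2)-1$.*

*Proof.* Define

$$f(t)=-B_0|t|^\kappa/\kappa!,\qquad \gamma=B_0(u/\kappa)^\kappa/\kappa!,\qquad v=u\Gamma W .$$

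The function $f+\gamma$ is positive on a part of $I$ of length $u$. Direct integration and (9) give

$$W\int_I(f+\gamma)_+=uW\gamma-\frac{uW\gamma}{\kappa+1}=uW\gamma-(\tau+o(1))\sqrt v. \tag{10}$$

In particular $\gamma\sqrt v$ has order one, so $\sqrt v\ge c/u\to\infty$. Constants in this proof may depend on $\tau$.

*Step 1: a random drift.* Independently for $w=1,\dots,k$, draw a rate $\lambda_w$ and an independent uniform sign $\varepsilon_w$. The rate equals $z_i$ with probability $\alpha|\sigma_i|/z_i$, and is zero otherwise. Since $\alpha\Gamma/\ell\le1/2$, it is zero with probability at least $1/2$. Also

$$\mathbb E\lambda_w=\alpha\Gamma,\qquad \mathbb E\lambda_w^2\le A\alpha\Gamma. \tag{11}$$

Word $w$ has intensity $\lambda_w(1+\varepsilon_wf(t))$. One further word has the constant intensity $n-\Gamma W+n^{3/4}$, and all other words have intensity zero. Sums over $w$ below run from $1$ to $k$.

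By (11) and Chebyshev's inequality, $|\sum_w\lambda_w-\Gamma W|\le n^{3/4}$ with probability tending to one. On this event $1\le g(0)\le1+2n^{-1/4}$, and the drift is admissible.

*Step 2: a test.* Give word $w$ the score

$$\phi_w=\begin{cases}\operatorname{sgn}(\sigma_i)\,(\varepsilon_w+\gamma)&\text{if }\lambda_w=z_i,\\ -(1+\gamma)&\text{if }\lambda_w=0.\end{cases}$$

Then $|\phi_w|\le1+\gamma$ and $\mathbb E\lambda_w\phi_w=\alpha\gamma$. Given a list of $m$ words, let $Z_w$ count the appearances of $w$, and put $S=\sum_wZ_w\phi_w$. With $\zeta=u^{1/3}$, say that the list *passes* if

$$\sum_wZ_w\le(1+\zeta)v,\qquad \sum_w(Z_w^3-Z_w)\le\zeta v, \tag{12}$$

and

$$S\ge uW\gamma-\tfrac\tau2\sqrt v. \tag{13}$$

*Step 3: a fresh sample.* Given an admissible drift, $Z_w$ is binomial with mean $u\lambda_w/g(0)\le uA=o(1)$. By (11), $u\sum_w\lambda_w=v+o_P(\sqrt v)$. Hence $\sum_wZ_w\le v+O_P(\sqrt v)$. Also

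$$\mathbb E[Z_w^3-Z_w\mid\text{drift}]\le(u\lambda_w)^3+3(u\lambda_w)^2\le4uA\cdot u\lambda_w .$$

Since $\zeta\sqrt v\to\infty$ and $uA/\zeta\to0$, condition (12) holds with probability tending to one.

Given the drift, $S$ is a sum of $m$ independent bounded variables. By (11), its mean is

$$\frac u{g(0)}\sum_w\lambda_w\phi_w=\frac{uW\gamma+O_P(\sqrt{uAv})}{g(0)}=uW\gamma+o_P(\sqrt v).$$

Its variance is at most $(1+\gamma)^2u\sum_w\lambda_w=(1+o_P(1))v$, and the absolute third central moments of its terms total $O_P(v)$. Lemma 4, applied conditionally to the lower tail, shows that a fresh sample passes with probability at least $\Phi(\tau/2)-o(1)$.

*Step 4: what the corpus reveals about the scores.* Let $e_w$ be the conditional expectation of $\phi_w$ given the tokens of $w$. We claim that

$$\mathbb E(e_w)_+\le\alpha\int_I(f+\gamma)_++C\alpha2^{-d},\qquad \mathbb E(e_w)_+^2\le C\alpha(u\gamma^2+2^{-d}). \tag{14}$$

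If $w$ has no tokens, then $\lambda_w=0$ has conditional probability at least $1/2$, and so $e_w\le0$.

Suppose that $w$ has $j\ge1$ tokens. Write $r_\varepsilon=1+\varepsilon f$ and $R_\varepsilon=\int_Ir_\varepsilon\in[1/2,3]$. Given $(\lambda,\varepsilon)$, the configuration $(t_1,\dots,t_j)$ has density $e^{-\lambda R_\varepsilon}\lambda^j\prod_lr_\varepsilon(t_l)$ with respect to $dt_1\cdots dt_j/j!$. Thus $e_w=Q_j/P_j$, where

$$Q_j=\alpha\,\mathbb E_\varepsilon\Big[(\varepsilon+\gamma)\prod_lr_\varepsilon(t_l)\sum_i\sigma_iz_i^{j-1}e^{-z_iR_\varepsilon}\Big],$$

$$P_j=\alpha\,\mathbb E_\varepsilon\Big[\prod_lr_\varepsilon(t_l)\sum_i|\sigma_i|z_i^{j-1}e^{-z_iR_\varepsilon}\Big].$$

Write the inner sum in $Q_j$ as $1_{\{j=1\}}+\Delta_j(\varepsilon)$, and expand its exponential. By Lemma 3, only powers of $z_i$ above $d$ contribute to $\Delta_j$. For large $n$, therefore,

$$\sum_{j\ge1}\frac{R_\varepsilon^j}{j!}|\Delta_j(\varepsilon)|\le\Gamma\sum_{j+l>d+1}\frac{3^{j+l}A^{j+l-1}}{j!\,l!}\le\frac5A\sum_{i>d+1}\Big(\frac{6eA}i\Big)^i\le2^{-d}. \tag{15}$$

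By (15), the integrals of $|Q_j|$ over all $j\ge2$ total at most $2\alpha2^{-d}$. Since $|e_w|\le2$, these configurations contribute at most $C\alpha2^{-d}$ to both expectations in (14).

For $j=1$, the identities $\mathbb E_\varepsilon[(\varepsilon+\gamma)r_\varepsilon]=f+\gamma$ and $\mathbb E_\varepsilon r_\varepsilon=1$ give

$$Q_1(t)=\alpha\big(f(t)+\gamma+O(2^{-d})\big),\qquad P_1(t)\ge\alpha\,\mathbb E_\varepsilon\big[r_\varepsilon(t)(1+\Delta_1(\varepsilon))\big]\ge\alpha/2 .$$

Integrating $(Q_1)_+$ and $(Q_1)_+^2/P_1$ proves (14).

*Step 5: a simulated sample.* We have $W2^{-d}\to0$ and $Wu\gamma^2=O(1)$, so (14) gives $\mathbb E\sum_w(e_w)_+^2=O(1)$. The $e_w$ are independent, so $\sum_w(e_w)_+$ has bounded variance. By (10) and (14),

$$\sum_w(e_w)_+\le uW\gamma-\tau\sqrt v+o_P(\sqrt v).$$

Now fix any procedure, and condition on the corpus and on the procedure's own randomness. The $Z_w$ are then fixed, while the $\phi_w$ are independent with means $e_w$. Suppose that (12) holds. Since $(Z-1)_+^2\le Z^3-Z$ for integers $Z\ge0$, the Cauchy–Schwarz inequality bounds the conditional mean of $S$:

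$$\sum_wZ_we_w\le\sum_w(e_w)_++\sqrt{\zeta v}\,\Big(\sum_w(e_w)_+^2\Big)^{1/2}\le uW\gamma-\tau\sqrt v+o_P(\sqrt v).$$

Condition (12) also gives $\sum_wZ_w^2\le\sum_wZ_w^3\le(1+2\zeta)v$, which supplies the moment conditions of Lemma 4. The output therefore satisfies both (12) and (13) with probability at most $1-\Phi(\tau/2)+o(1)$.

Averaged over the random drift, the passing probabilities in Steps 3 and 5 differ by at least $2\Phi(\tau/2)-1-o(1)$. Inadmissible drifts contribute $o(1)$ to this average, so some admissible drift has such a difference. For that drift, passing is a fixed set of lists, and the difference is a lower bound on the total variation distance. $\square$

## 5 Optimal Order and Optimality of the Sliding Window

### 5.1 The Effective Sample Size and its Dependence on the Drift Parameters

**Theorem 1.** *Let $D=\min\{V/\log n,\,n\}$ and*

$$M=\min\Big\{n^{2\beta/(2\beta+1)},\ \frac n{D^{1/(2\kappa+1)}}\Big\}.$$

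*For every $\delta_0\in(0,1)$ there are constants $c,C>0$ such that, for all large $n$ and all $2\le V\le\infty$,*

$$cM\le m^*(n,V)\le CM .$$

*Proof.* We have $M\ge n^{2/3}$ and $D(q)\le D$. Proposition 1 with $m=\lfloor cM\rfloor$ and small $c$ gives an error below $\delta_0$, which proves the first inequality.

If $M=n^{2\beta/(2\beta+1)}$, the second inequality is Proposition 2. Otherwise take

$$\omega=1,\qquad k=\min\{V-1,\lfloor n/(5\alpha)\rfloor\},\qquad m=\lceil CM\rceil .$$

Then $\Gamma W\le n$, $W$ has order $D$, and $u=O(n^{-1/(2\beta+1)})$. The left side of (9) stays between two positive constants, and the smaller one can be made arbitrarily large by the choice of $C$. Choose $C$ so that every limit point $\tau$ satisfies $2\Phi(\tau/2)-1>\delta_0$. If $\delta(n,m,V_n)\le\delta_0$ held along some sequence $n\to\infty$, a subsequence would contradict Proposition 3. $\square$

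**Corollary 1.** *Let $\beta\ge2$.*

*(i) The online and offline effective sample sizes have the same order if and only if $V=O(n^{3/(2\beta+1)}\log n)$.*

*(ii) If $V\ge n\log n$, their orders are $n^{2/3}$ and $n^{4/5}$, whatever the value of $\beta$.*

*Proof.* The online value of $M$ has order $n^{2\beta/(2\beta+1)}$ exactly when $D=O(n^{3/(2\beta+1)})$, and then so does the offline value. Along any sequence with $D/n^{3/(2\beta+1)}\to\infty$, both terms of the offline minimum are of larger order than $n/D^{1/3}$. This proves (i), and (ii) is the case $D=n$. $\square$

Additional smoothness therefore helps only until the rare words become the binding constraint. With an unbounded vocabulary, a corpus from the past alone needs order $n^{6/5}$ tokens to be worth as much as $n$ tokens from both sides of the present. The theorem also shows that selecting tokens from the corpus is enough. Synthesizing tokens can improve the worst case by at most a constant factor.

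### 5.2 Exact Error for Large Vocabularies

The *sliding window* outputs the $m$ tokens closest to the present, in random order. In the next theorem we assume $B\le1-c_0$, which means that the condition $r_w\ge c_0$ in (1) follows from the derivative bounds.

**Theorem 2.** *Let $\beta\ge\kappa$ and $B\le1-c_0$. Suppose that $V/(n\log n)\to\infty$ and that*

$$\frac{B\,m^{3/2}}{2n}\to\tau\quad\text{(online)},\qquad\qquad \frac{B\,m^{5/2}}{24\,n^2}\to\tau\quad\text{(offline)},$$

*where $0<\tau<\infty$. Then*

$$\delta(n,m,V)\to2\Phi(\tau/2)-1,$$

*and the sliding window attains this limit.*

*Proof.* For the lower bound, let $\omega\to0$ so slowly that $k=\lfloor n/(\Gamma\alpha)\rfloor\le V-1$. This is possible because $V/(n\log n)\to\infty$. Then $\Gamma\to1$ by Lemma 3, and $W/n\to1$. So (9) holds with the stated $\tau$, and Proposition 3 applies.

For the upper bound, take any sequence of admissible drifts. Let $H$ be the distance from the present to the $(m+1)$-st closest token. Since $g(0)\ge1$, with probability tending to one this token exists and $H\le(1+o(1))m/(\kappa n)$.

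Given such an $H$, the output consists of $m$ independent draws from $\bar p(w)=p_0(w)\rho_w/\bar\rho$. Here $\rho_w$ is the average of $r_w$ over $I_H$, and $\bar\rho=\sum_wp_0(w)\rho_w$. Taylor's theorem, with symmetry in the offline case, gives

$$|\rho_w-1|\le\frac{BH^\kappa}{(\kappa+1)!}\le\frac{\tau+o(1)}{\sqrt m}.$$

Under $p_0$, the variable $X=\rho_w/\bar\rho-1$ therefore has mean zero, tends to zero uniformly, and satisfies $m\mathbb EX^2\le\tau^2+o(1)$.

Along any subsequence with $m\mathbb EX^2\to y^2$, the log likelihood ratio $\sum_{i\le m}\log(1+X_i)$ converges in law to $N(-y^2/2,y^2)$, by Lindeberg's theorem and the law of large numbers. Hence

$$\mathrm{TV}(\bar p^{\otimes m},p_0^{\otimes m})=\mathbb E\Big(1-\prod_{i\le m}(1+X_i)\Big)_+\to2\Phi(y/2)-1,$$

where $0\le y\le\tau$. Averaging over $H$ completes the proof. $\square$

This reverses the ranking of kernels obtained from mean squared error. A token can enter an average with any weight, but it can enter a sample of distinct words at most once. A tapered kernel must then reach further from the present to collect $m$ tokens. On the drifts $r_w=1\pm f$, thinning by a triangular kernel with peak one and the same yield has $4/3$ times the bias of the window online, and twice that bias offline.

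## 6 Related Work

The drift model and the distinction between the online and offline scenarios follow Zhao, Lebanon and Zhao (2009). They also suggested narrower bandwidths for more frequent words, and step 3 of our procedure has this form.

Learning under drift has been studied for classification by Bartlett (1992), Helmbold and Long (1994) and Barve and Long (1997), and for general losses by Mohri and Muñoz Medina (2012). Mazzetto and Upfal (2023) found the minimax total variation risk for estimating a drifting discrete distribution. Mazzetto (2024) gave an adaptive method that allows infinite support. Brock and Nagler (2026) analyze weighted risk minimization, where the effective sample size is the inverse sum of the squared weights. Each of these works bounds the risk in a given learning problem. To our knowledge, the deficiency of a drifting sample relative to a fresh one had not been determined.

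The closest problem in form is sample amplification, in which independent draws are turned into a longer list that still looks independent (Axelrod et al., 2020, 2022). There is no drift in that problem, and $n$ draws over $V$ words yield order $n/\sqrt V$ additional ones. Definition 2 uses the same criterion, and Proposition 3 shares their device of a verifier who knows the true distribution.

Bernoulli factories were characterized by Keane and O'Brien (1994), and we use the fast version of Nacu and Peres (2005). The oscillating count weights in Lemma 2 descend from the species estimator of Good and Toulmin (1956) and its smoothed form (Orlitsky et al., 2016). The scale $V\approx n\log n$ is familiar from the estimation of entropy and support size (Valiant and Valiant, 2011). Moment matching on an interval of the form $[c/\log n,C\log n]$, with the prior weights divided by the rate, follows Wu and Yang (2016, 2019). They use it to make two priors indistinguishable. Here it is combined with a drift direction to control the sign of a posterior score under a single prior.

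## 7 Discussion

The worth of a drifting corpus is limited by the smoothness of the drift and by the mass of its rare words. The first limit is the same online and offline. The second is not, and for large vocabularies it makes the orders $n^{2/3}$ and $n^{4/5}$ of non-negative kernel smoothing optimal among all procedures.

The effective sample size is a guarantee for all tasks simultaneously, and a particular task may make better use of the corpus. Our upper bounds assume Poisson sampling of independent tokens, known smoothness constants, and word rates that stay within a constant factor of their present values. The lower bounds persist for any larger class of drifts. Whether the upper bounds extend to dependent text, or to words that appear and vanish in bursts, remains open.
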